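\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\es}{\mathrm{ES}}
\newcommand{\trial}{\mathrm{trial}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Covariance Matrix Adaptation Can Destroy the Global Convergence of Merit Function Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationarity theorems for the merit function evolution strategy of Diouane assume that the refining directions are dense. In this paper, we show that this hypothesis cannot be removed when the directions come from CMA-ES, with positive weights, default learning rates, and evolution paths that record every trial step. The bounds on the lengths of the directions are either dropped, or enforced by normalizing the covariance matrix and redrawing.

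Our example is a feasibility problem in $\R^n$ with one convex constraint, the maximum of two affine functions, whose ridge has slope at most $n^{-3}$. From any starting point in the unit cube, with probability tending to one as $n\to\infty$, the iterates stay bounded, the constraint violation never falls below $1/2$, and there are at most two refining directions. The failure persists if the step size is reset to one after each success, although the same method with identity covariance drives the violation to zero almost surely. The proof shows that rejected steps accumulate in the evolution path and stretch the distribution across the ridge.
\end{abstract}

\section{Introduction}

We study evolution strategies (ES's) applied to the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\qquad \phi_i(x)\le 0,\quad i=1,\dots,r,
\end{equation}
where all functions are locally Lipschitz continuous. The constraints are relaxable, meaning that infeasible points may be evaluated. Their violation is measured by $g=\sum_i\max(\phi_i,0)$.

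Diouane, Gratton and Vicente \cite{DGVa,DGVb} obtained a convergence theory for a large class of ES's by testing the weighted mean of the best offspring for sufficient decrease. A failed test leaves the iterate in place and reduces the step size. A successful one allows the step size to return to the value proposed by the ES. Following the direct-search method of Gratton and Vicente \cite{GV}, Diouane \cite{D} extended this approach to (\ref{prob}) with the merit function $M=f+\bar\delta g$ and a restoration phase. An extension to noisy problems is given in \cite{DLP}.

The theory in \cite{D} allows any update of the sampling distribution, and the experiments there use the covariance matrix adaptation ES (CMA-ES) \cite{H}. The two stationarity results, \cite[Theorems 4.3 and 4.5]{D}, assume that the refining directions are dense. These directions, a notion due to Audet and Dennis \cite{AD}, are limits of normalized trial steps along unsuccessful iterations with vanishing step size. Gaussian samples have full support, so one may hope that density holds with probability one for CMA-ES, or at least that the conclusions hold without it.

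Several limitations of related methods are known. Audet \cite{A} showed by examples that the theory of pattern search is tight. Huang and Zhang \cite{HZ} proved that probabilistic direct search fails with positive probability on convex functions, smooth or not, when descent directions are too rare for its expansion and contraction factors. Rudolph \cite{R} and Glasmachers \cite{G} studied premature convergence of the $(1+1)$-ES. In these randomized examples no covariance matrix is adapted, and the step size shrinks too fast. Chotard, Auger and Hansen \cite{CAH1,CAH2} analyzed how a persistent selection bias acts on cumulative step-size adaptation, for linear problems and a fixed covariance matrix. For the complete CMA-ES, without an acceptance test, Gissler et al.\ \cite{GWAH} proved irreducibility of a normalized Markov chain. None of these results decides whether the density hypothesis is needed for CMA-ES.

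In this paper, we show that it is needed in large dimension. At a kink of the merit function with unequal slopes, selection favors the gentler side. An ordinary ES would move to that side. The sufficient decrease test rejects the move, and so the same biased step is proposed again and again. The evolution path adds up these proposals, and the rank-one update stretches the distribution across the kink until it collapses onto a line.

Theorem~\ref{th:main} proves this for a feasibility problem defined by the maximum of two affine functions, with a ridge of slope at most $n^{-3}$. From any starting point in the unit cube, with probability tending to one as $n\to\infty$, every limit point is infeasible and nonstationary. The proof covers both evolution paths, the rank-one and rank-$\mu$ updates, and the switch that stalls the path. It also shows that the step size proposed by CMA-ES tends to infinity. Theorem~\ref{th:lp} gives a linear program on which the method, started on the boundary, never moves, again with probability tending to one. Theorems~\ref{th:fixed} and~\ref{th:accepted} are comparison results that trace these failures to the covariance update and to the rejected steps.

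Two points concerning the algorithm should be stated at the outset. First, \cite{D} refers to \cite{H} for the updates without writing them out. We feed the paths with the weighted mean of the selected directions at every iteration, as in the algorithm summary of \cite{H}. Second, \cite{D} requires the lengths of the directions to lie in an interval $[d_{\min},d_{\max}]$. We treat one version without this requirement and one that meets it, and hence belongs to the class of \cite{D}. We do not treat the version in which each direction is clipped separately.

Section~\ref{sec:alg} specifies the algorithm. Section~\ref{sec:ex} presents the example and the basic estimates, and Section~\ref{sec:fail} proves the failure of convergence. Section~\ref{sec:var} contains the comparison results and Section~\ref{sec:conc} some closing remarks. Two routine proofs are deferred to Appendix~\ref{sec:app}.

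\section{A merit function ES with covariance matrix adaptation}\label{sec:alg}

We recall \cite[Algorithm 2]{D} in the absence of unrelaxable constraints, with the parameters of \cite[Section 5]{D}. Let $C>1$, $\rho(\sigma)=10^{-4}\sigma^2$, $\sigma_0=\sigma_0^{\es}=1$, and
\[
\lambda=4+\lfloor 3\ln n\rfloor,\qquad \mu=\lfloor\lambda/2\rfloor,\qquad
\omega_i\propto\ln\frac{\lambda+1}{2i},\qquad \sum_{i=1}^\mu\omega_i=1,\qquad
\mu_w=\Big(\sum_{i=1}^\mu\omega_i^2\Big)^{-1}.
\]
Iteration $k$ draws independent vectors $d_k^1,\dots,d_k^\lambda$ from $\mathcal N(0,\Sigma_k)$ and evaluates the offspring $x_k+\sigma_kd_k^i/r_k$. We consider two versions.
\begin{itemize}
\item In the \emph{plain version}, $r_k=1$.
\item In the \emph{normalized version}, $r_k=(\tr\Sigma_k/n)^{1/2}$, and each $d_k^i$ is redrawn until $d_{\min}\le\|d_k^i\|/r_k\le d_{\max}$. Here $0<d_{\min}\le n^{-2}$ and $d_{\max}\ge n^2$.
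\end{itemize}
Write $i{:}\lambda$ for the index of the offspring with the $i$-th smallest value of $M$, and set
\[
a_k=\sum_{i=1}^\mu\omega_id_k^{i:\lambda},\qquad x_{k+1}^{\trial}=x_k+\sigma_ka_k/r_k .
\]
Say that the trial point \emph{improves feasibility} if $g(x_k)>C\rho(\sigma_k)$ and $g(x_{k+1}^{\trial})<g(x_k)-\rho(\sigma_k)$. If it does so without decreasing $M$, restoration is entered; this will not occur in our examples. Otherwise, the iteration is \emph{successful} if the trial point improves feasibility or $M(x_{k+1}^{\trial})<M(x_k)-\rho(\sigma_k)$. After a success, $x_{k+1}=x_{k+1}^{\trial}$ and $\sigma_{k+1}=\max\{\sigma_k,\sigma_k^{\es}\}$. After a failure, $x_{k+1}=x_k$ and $\sigma_{k+1}=0.9\,\sigma_k$.

The ES parameters are then updated as in \cite{H}, starting from $\Sigma_0=I$ and $p_0=q_0=0$. After rescaling the two paths by constants, the update reads
\begin{align}
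q_{k+1}&=(1-c_\sigma)q_k+\sqrt{c_\sigma(2-c_\sigma)\mu_w/n}\;\Sigma_k^{-1/2}a_k,\label{q}\\
\sigma_{k+1}^{\es}&=\sigma_k^{\es}\exp\Big(\frac{c_\sigma}{d_\sigma}\Big(\frac{\|q_{k+1}\|}{\chi}-1\Big)\Big),\label{csa}\\
p_{k+1}&=(1-c_c)p_k+c_ch_ka_k,\label{p}\\
\Sigma_{k+1}&=(1-\bar c_k)\Sigma_k+\gamma\,p_{k+1}p_{k+1}^\top+c_\mu\sum_{i=1}^\mu\omega_id_k^{i:\lambda}(d_k^{i:\lambda})^\top.\label{cov}
\end{align}
Here $\chi=\E\|\mathcal N(0,I)\|/\sqrt n$, $\gamma=c_1\mu_w(2-c_c)/c_c$, and $\bar c_k=c_1+c_\mu-(1-h_k)c_1c_c(2-c_c)$. Thus $0\le\bar c_k\le\bar c:=c_1+c_\mu$. The switch $h_k$ equals $1$ if
\[
\|q_{k+1}\|<\Big(1.4+\frac2{n+1}\Big)\chi\sqrt{1-(1-c_\sigma)^{2(k+1)}},
\]
and $0$ otherwise. For large $n$, the default constants are $d_\sigma=1+c_\sigma$ and
\[
c_\sigma=\frac{\mu_w+2}{n+\mu_w+5},\quad
c_c=\frac{4+\mu_w/n}{n+4+2\mu_w/n},\quad
c_1=\frac{2}{(n+1.3)^2+\mu_w},\quad
c_\mu=\frac{2(\mu_w-2+1/\mu_w)}{(n+2)^2+\mu_w}.
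\]
We have $\chi\le1$, $\chi\to1$ and $\mu_w\sim\lambda/4$ (see Appendix~\ref{sec:app}), so that
\begin{equation}\label{rates}
c_c\sim 4/n,\qquad c_\sigma\sim\gamma\sim\mu_w/n,\qquad \bar c=O(\lambda/n^2).
\end{equation}

\section{An example with one relaxable constraint}\label{sec:ex}

Write $x=(y,z)\in\R\times\R^{n-1}$ and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. Fix $K>1$ and $\bar\delta\ge1$. For $0<t\le n^{-3}$, consider
\begin{equation}\label{ex}
f\equiv0,\qquad \phi(x)=1+\psi(y)-tz_1\le0,\qquad\text{where}\quad\psi(y)=\max\{y,-Ky\},
\end{equation}
with a starting point satisfying $\|x_0\|_\infty\le1$. The feasible set is a polyhedron with nonempty interior, at distance about $1/t$ from $x_0$. At every infeasible point, the Clarke derivative of $g$ along $\mathbf e_2$ equals $-t<0$.

Since $M=\bar\delta g$, restoration is never entered, and an iteration succeeds exactly when $g$ decreases by more than $\rho(\sigma_k)/\bar\delta$. We analyze the process in which $\phi$ replaces $g$ in the ranking and in this test. It coincides with the algorithm as long as $\phi>0$ at all evaluated points, which will be verified at the end.

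Throughout, $n$ is large and $L$ denotes constants that depend only on $K$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. All estimates are uniform in $t$, $x_0$, $d_{\min}$ and $d_{\max}$. We write $\E_k$ for the expectation given everything before iteration $k$. The analysis covers both versions, and it allows $\sigma_k^{\es}\equiv1$ in place of (\ref{csa}).

\subsection{Normal and residual coordinates}

For $d=(d_y,d_z)\sim\mathcal N(0,\Sigma_k)$, regress $d_z$ on $d_y$ by setting
\[
v_k=\E d_y^2,\qquad b_k=\frac{\E[d_yd_z]}{v_k},\qquad
w_k=\E\|d_z-b_kd_y\|^2=\min_b\E\|d_z-bd_y\|^2,\qquad \theta_k=\sqrt{w_k/v_k}.
\]
Then $\tr\Sigma_k=v_k(1+\|b_k\|^2+\theta_k^2)$ and
\[
d=\sqrt{v_k}\,(\xi,\ b_k\xi+\theta_k\eta),
\]
where $\xi\sim\mathcal N(0,1)$ and $\eta$ is an independent centered Gaussian vector with $\E\|\eta\|^2=1$. Let $(\xi^i,\eta^i)$ correspond to $d_k^i$, and put
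\[
A_k=\sum_{i=1}^\mu\omega_i\xi^{i:\lambda},\qquad
\bar\eta_k=\sum_{i=1}^\mu\omega_i\eta^{i:\lambda},\qquad
Z_k=\sum_{i=1}^\lambda\|\eta^i\|.
\]
The position of $x_k=(y_k,z_k)$ relative to the ridge $\{y=0\}$ is described by
\[
\kappa_k=\frac{\sqrt{v_k}}{r_k},\quad \alpha_k=\sigma_k\kappa_k,\quad s_k=\frac{y_k}{\alpha_k},\quad
\beta_k=t(b_k)_1,\quad \psi_k(y)=\psi(y)-\beta_ky,\quad Y_k=\psi_k(y_k).
\]
With this notation,
\begin{equation}\label{diff}
\phi(x_k+\sigma_kd/r_k)-\phi(x_k)=\alpha_k\big[\psi_k(s_k+\xi)-\psi_k(s_k)-t\theta_k\eta_1\big].
\end{equation}
The trial point corresponds to $(\xi,\eta)=(A_k,\bar\eta_k)$. Finally, we account for the residual part of the path by setting
\[
\tilde p_k=p_{k,z}-b_kp_{k,y},\qquad W_k=w_k+\frac{\gamma}{c_c}\|\tilde p_k\|^2,\qquad \Theta_k=\sqrt{W_k/v_k}\ \ge\theta_k.
\]

An \emph{accident} occurs at iteration $k$ if one of the $\lambda+2$ numbers
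\[
|\psi_k(s_k+A_k)-\psi_k(s_k)|,\qquad \psi_k(s_k+A_k),\qquad \psi_k(s_k+\xi^i)\quad(1\le i\le\lambda)
\]
is at most $t\theta_kZ_k$. Let $\tau$ be the first $k$ at which one of the following conditions fails:
\begin{itemize}
\item[(T1)] $\Theta_k\le ne^{-k/n}$ and $v_k\ge1/n$;
\item[(T2)] $\sum_{j<k}\|b_{j+1}-b_j\|\le n^2$;
\item[(T3)] $\sigma_k^{\es}\ge\exp(-\ln^3n)$;
\item[(T4)] no accident occurred before iteration $k$.
\end{itemize}
Our goal is to show that $\tau=\infty$ w.h.p. For $k<\tau$, these conditions give
\begin{equation}\label{basic}
|\beta_k|\le1/n,\qquad |y|/2\le\psi_k(y)\le2K|y|,\qquad t\theta_k\le n^{-2}e^{-k/n},\qquad \kappa_k\ge n^{-2}.
\end{equation}
By (\ref{diff}), a successful iteration without accident satisfies
\begin{equation}\label{succ}
\psi_k(s_k+A_k)<\psi_k(s_k).
\end{equation}
Moreover $\psi_{k+1}\le(1+2|\beta_{k+1}-\beta_k|)\psi_k$. Before time $\tau$, the product of these factors is at most $e^{2/n}$, by (T2). Hence
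\begin{equation}\label{mono}
Y_l\le2Y_k\quad\text{and}\quad|y_l|\le4K\qquad\text{for all } k\le l<\tau.
\end{equation}

\subsection{Basic estimates}

\begin{definition}
A sequence of random variables $X_k\ge0$ is negligible if
\[
\sup_{k\ge1}\ \frac1{k+n}\sum_{j<\min(k,\tau)}X_j\ \longrightarrow\ 0\quad\text{in probability as } n\to\infty.
\]
In that case we write $\sum_{j<k}X_j=o(k+n)$ for $k\le\tau$.
\end{definition}

\begin{lemma}\label{l:neg}
Let $X_k\ge0$ be determined by the end of iteration $k$. Suppose that $\E_kX_k^2\le V_n$ for $k<\tau$, where $V_n=o(n)$ is deterministic. Then $X_k$ is negligible if and only if $\E_kX_k$ is.
\end{lemma}
\begin{proof}
The martingale $\sum_{j<\min(k,\tau)}(X_j-\E_jX_j)/(j+n)$ has second moment at most $2V_n/n$. By Doob's inequality, its maximal absolute value tends to zero in probability. By Abel summation, twice this maximum bounds $|\sum_{j<\min(k,\tau)}(X_j-\E_jX_j)|/(k+n)$ for all $k$.
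\end{proof}

In the normalized version, $\Sigma_k/r_k^2$ has trace $n$ and largest eigenvalue at least $1$. A draw is therefore rejected with probability at most $d_{\min}+n/d_{\max}^2\le2n^{-2}$. Thus, in both versions, the joint density of the population is at most twice the Gaussian one. In particular, each of
\begin{equation}\label{moments}
\sum_i|\xi^i|,\qquad Z_k,\qquad \sum_i\frac{\|d_k^i\|}{\sqrt{\tr\Sigma_k}},\qquad \sum_i\frac{\|\Sigma_k^{-1/2}d_k^i\|}{\sqrt n}
\end{equation}
has conditional $L^4$ norm at most $L\lambda$. Also $\E_kA_k^2\le2\lambda/\mu_w\le L$, by the Cauchy--Schwarz inequality.

\begin{lemma}\label{l:anti}
Let $U\ge0$ and a Borel set $J\subset\R$ depend measurably only on the past and on $\eta^1,\dots,\eta^\lambda$. Then
\[
\E_k\big[U\one\{A_k\in J\}\big]\le\lambda^2\,\E_k^\circ\big[U|J|\big],
\]
where $|J|$ is the Lebesgue measure and $\E_k^\circ$ refers to sampling without redrawing. The same bound holds with any $\xi^i$ in place of $A_k$.
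\end{lemma}
\begin{proof}
Pass to Gaussian sampling at the cost of a factor $2$. Fix $j$ and condition on everything except $\xi^j$. This determines the relative order of the other offspring. On the event that $j$ is ranked first, $A_k$ is thus $\omega_1\xi^j$ plus a constant. Since $\omega_1\ge1/\lambda$, the probability that $j$ is first and $A_k\in J$ is at most $\lambda|J|/\sqrt{2\pi}$. Summing over $j$ proves the bound. The claim for $\xi^i$ is immediate.
\end{proof}

For $k<\tau$, any set $\{u:|\psi_k(u)-a|\le\delta\}$ has measure at most $8\delta$. An accident therefore has conditional probability at most $L\lambda^4t\theta_k$. Summing with (\ref{basic}) gives
\begin{equation}\label{acc}
\Pr(\text{an accident occurs at some } k<\tau)\le L\lambda^4/n.
\end{equation}
Call an iteration \emph{regular} if no direction is redrawn and the offspring are ranked in the order of the numbers $\psi_k(s_k+\xi^i)$. By (\ref{diff}), the two orders can differ only if two of these numbers are within $t\theta_kZ_k$ of each other. Hence an iteration $k<\tau$ is irregular with conditional probability at most $L\lambda^3/n^2$.

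The next lemma is a standard law of large numbers for rank statistics. The one after it says that $\kappa_k$ varies slowly. Both are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{l:lln}
Rank independent standard normal variables $\xi^1,\dots,\xi^\lambda$ by increasing values of $H(\xi^i)$, where $H(\xi)$ has a continuous distribution. Let $I_u$ be the sublevel set of $H$ of Gaussian measure $u$. Then, for $j\in\{1,2\}$ and uniformly in $H$,
\[
\E\Big|\sum_{i=1}^\mu\omega_i(\xi^{i:\lambda})^j-2\int_0^{1/2}\E[(\xi)^j\mid\xi\in I_u]\,du\Big|\longrightarrow0\qquad(\lambda\to\infty).
\]
\end{lemma}

\begin{lemma}\label{l:slow}
The sequence $D_k=|\ln(\kappa_{k+1}/\kappa_k)|$ is negligible. Moreover, w.h.p.\ $\kappa_k$ and $\sigma_k^{\es}$ lie in $[1/2,2]$ for all $k\le k_0:=\lfloor\sqrt n\rfloor$.
\end{lemma}

Let $m(s,\beta)=2\int_0^{1/2}\E[\xi\mid\xi\in I_u]\,du$ for the ranking function $H(\xi)=\psi(s+\xi)-\beta(s+\xi)$. The integrand is continuous in $(s,\beta)$ near $(0,0)$ and bounded in absolute value by $u^{-1/2}$. So $m(s,\beta)$ is continuous at $(0,0)$. Put $m=m(0,0)$.

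At $(0,0)$ we have $I_u=[-a/K,a]$ with $0<a\le Q(2u)$, where $Q$ is the quantile function of $|\xi|$. The mean of $\xi$ on this interval is positive because $K>1$. It is at most $a/2$ because the Gaussian density decreases on $[0,a]$. Therefore
\begin{equation}\label{m}
0<m\le\int_0^{1/2}Q(2u)\,du=\tfrac12\E|\xi|<0.4 .
\end{equation}

\section{Failure of global convergence}\label{sec:fail}

The analysis has three parts. We first show that $A_k$ is close to $m$ at almost all iterations. We then deduce that $v_k$ grows faster than $w_k$. Finally, we control $\sigma_k^{\es}$ and conclude that $\tau=\infty$ w.h.p.

\subsection{The selected steps have a persistent bias}

\begin{lemma}\label{l:success}
If $k<\tau$, $|s_k|>\lambda$ and $|y_k|\le\lambda\kappa_k^2$, then iteration $k$ is successful with conditional probability $1-o(1)$.
\end{lemma}
\begin{proof}
The assumptions give $\sigma_k\le\kappa_k$, so $\rho(\sigma_k)/\bar\delta\le10^{-4}\alpha_k$. With probability $1-o(1)$, the iteration is regular, $t\theta_kZ_k\le1/8$, and $|\xi^i|<\lambda$ for all $i$. All offspring then lie on the same side of the ridge as $x_k$, and they are ranked by $\operatorname{sign}(s_k)\xi^i$. For this ranking, $\operatorname{sign}(s_k)\E[\xi\mid\xi\in I_u]\le-\sqrt{2/\pi}$ whenever $u\le1/2$. By Lemma~\ref{l:lln}, $\operatorname{sign}(s_k)A_k\le-1/2$ with probability $1-o(1)$. Then (\ref{diff}) shows that $\phi$ decreases by at least $\alpha_k(1/4-1/8)$.
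\end{proof}

\begin{lemma}\label{l:approach}
Let $\ell=\ln^4n$. W.h.p., $|y_k|\le4e^{-\ell}$ for all $k_0\le k<\tau$.
\end{lemma}
\begin{proof}
Let $\tau'$ be the first $k$ such that $k=\tau$, or $Y_k\le e^{-\ell}$, or one of $\kappa_k,\sigma_k^{\es}$ lies outside $[1/2,2]$. By Lemma~\ref{l:slow} and (\ref{mono}), it suffices to show that $\tau'\le k_0$ w.h.p. For $k<\tau'$ we have $\sigma_k\le2$ and
\[
e^{-\ell}/(2K)\le|y_k|\le4K\le\lambda\kappa_k^2 .
\]

Divide the iterations into epochs, each ending with its first success, and consider an epoch up to time $\tau'$. It starts with $\sigma_k\ge1/2$, hence with $|s_k|\le16K$. During the epoch, $|s_k|$ stays within a factor $2$ of a geometric sequence of ratio $1/0.9$. It exceeds $\lambda$ after $10\ell$ iterations and remains above $\lambda$ from then on. By Lemma~\ref{l:success}, the epoch has more than $11\ell$ iterations before $\tau'$ with probability at most $2^{2-\ell}$. So w.h.p., if $\tau'>k_0$, at least $n^{1/3}$ epochs are completed before $k_0$.

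Now consider the iterations of an epoch up to and including the first one with $|s_k|>\lambda$. Over these iterations, $\sum|s_k|\le L\lambda$. By Lemma~\ref{l:anti}, the probability that one of them satisfies
\[
|\psi_k(s_k+A_k)-\psi_k(s_k)|\le\lambda^{-4}\psi_k(s_k)
\]
is at most $L/\lambda$. Combine this with Lemma~\ref{l:success} and (\ref{succ}). With conditional probability at least $1/2$, the epoch either is cut by $\tau'$ or ends with a step satisfying $\psi_k(y_{k+1})\le(1-\lambda^{-4})Y_k$.

By comparison with a binomial variable, w.h.p.\ the event $\tau'>k_0$ implies that at least $n^{1/3}/4$ such steps occur before $k_0$. In that case $Y_{k_0}\le2K\exp(-n^{1/3}/(4\lambda^4))<e^{-\ell}$, which contradicts $\tau'>k_0$.
\end{proof}

Once the iterate is this close to the ridge, every reset of the step size is followed by a long run of iterations with small $|s_k|$. This gives the following result.

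\begin{lemma}\label{l:bias}
The sequence $|A_k-m|$ is negligible.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1)$. We first show that $\one\{|s_k|>\varepsilon\}$ is negligible. Let $a=\ln(1/0.9)$ and $B=\ln(\lambda/\varepsilon)+a$. Let $\Phi$ be the continuous function that
\begin{itemize}
\item vanishes on $[-\infty,-\ell/2]$,
\item decreases linearly to the value $-B-1$ at $\ln\varepsilon$,
\item increases with slope $1$ to the value $-1$ at $\ln\lambda+a$, and is constant afterwards.
\end{itemize}
Its decreasing part has slope $-o(1)$, so $\Phi$ is $1$-Lipschitz. Put $\Phi_k=\Phi(\ln|s_k|)$. We work on the event of Lemma~\ref{l:approach}, with $k\ge k_0$ and $k+1<\tau$.

After a failure, $s_{k+1}=s_ke^a\kappa_k/\kappa_{k+1}$, and thus
\[
\Phi_{k+1}-\Phi_k\ge a\one\{\varepsilon<|s_k|\le\lambda\}-o(1)-D_k.
\]
After a success, (T3) and (\ref{basic}) give $|s_{k+1}|\le4n^2e^{-\ell+\ln^3n}\le e^{-\ell/2}$, and thus
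\[
\Phi_{k+1}-\Phi_k=-\Phi_k\ge\one\{|s_k|>\varepsilon\}.
\]
Sum these inequalities, using Lemma~\ref{l:slow} and $B+k_0=o(n)$. This shows that the successes with $|s_k|>\varepsilon$ and the failures with $\varepsilon<|s_k|\le\lambda$ have negligible indicators. The failures with $|s_k|>\lambda$ and $|y_k|\le\lambda\kappa_k^2$ have negligible indicators by Lemmas~\ref{l:success} and~\ref{l:neg}. On our event, $|y_k|\le\lambda\kappa_k^2$ holds for all $k_0\le k<\tau$. This proves the first claim.

For $k<\tau$, Lemma~\ref{l:lln} and the bound on irregular iterations give
\[
\E_k|A_k-m|\le\sup_{|s|\le\varepsilon,\ |\beta|\le1/n}|m(s,\beta)-m|+o(1)+L\one\{|s_k|>\varepsilon\}.
\]
Since $\varepsilon$ is arbitrary, the left side is negligible. Lemma~\ref{l:neg} completes the proof.
\end{proof}

\subsection{The covariance matrix collapses}

The switch $h_k$ stops feeding the path $p_k$ when $q_k$ is long. The bias $m$ turns out to be too small to keep it switched off. Let $\nu_k=\Sigma_k^{1/2}\mathbf e_1/\sqrt{v_k}$. This is a unit vector, and $\nu_k^\top\Sigma_k^{-1/2}d_k^i=\xi^i$.

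\begin{lemma}\label{l:switch}
There are standard Gaussian vectors $G_k$, each independent of the past, such that
\begin{equation}\label{qdec}
q_{k+1}=(1-c_\sigma)q_k+\sqrt{c_\sigma(2-c_\sigma)/n}\;G_k+c_\sigma\big(\sqrt2\,m\nu_k+E_k\big)
\end{equation}
with $\|E_k\|$ negligible. Moreover, for $k\le\tau$,
\begin{equation}\label{h}
\|q_k\|\le1+c_\sigma\big(k+o(k+n)\big),\qquad \sum_{j<k}h_j\ge\frac k{10}-o(k+n).
\end{equation}
\end{lemma}
\begin{proof}
Rank the first draws of iteration $k$, before any redrawing, by $\psi_k(s_k+\xi^i)$, breaking ties by index. The components of their images under $\Sigma_k^{-1/2}$ orthogonal to $\nu_k$ are independent of this ranking. The weighted mean of these components, multiplied by $\sqrt{\mu_w}$, is therefore standard Gaussian on $\nu_k^\perp$. Add $\zeta_k\nu_k$, with an independent $\zeta_k\sim\mathcal N(0,1)$, and call the result $G_k$. On a regular iteration,
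\[
\Sigma_k^{-1/2}a_k=G_k/\sqrt{\mu_w}+(A_k-\zeta_k/\sqrt{\mu_w})\nu_k.
\]
Define $E_k$ by (\ref{qdec}). The coefficient of $\Sigma_k^{-1/2}a_k$ in (\ref{q}) is $(\sqrt2+o(1))c_\sigma$. On regular iterations we thus have $\|E_k\|\le2|A_k-m|+2|\zeta_k|/\sqrt{\mu_w}+o(1)$, which is negligible. On irregular iterations we use $\E_k\|E_k\|^4\le L\lambda^4n^2$. By the Cauchy--Schwarz inequality, $\|E_k\|\one\{\text{irregular}\}$ has conditional second moment $O(\lambda^4)$ and conditional mean $o(1)$. It is negligible by Lemma~\ref{l:neg}.

Write $c=c_\sigma$ and $R_k=\max(1,\|q_k\|)$. Let $X_k$ be the norm of the sum of the first two terms on the right of (\ref{qdec}). Then
\[
\max(1,\E_kX_k)\le\sqrt{R_k^2-c(2-c)(R_k^2-1)}\le R_k-c(1-c/2)(R_k-1/R_k).
\]
By the Gaussian Poincar\'e inequality, the conditional variance of $X_k$ is at most $2c/n$. Since $nc\to\infty$, the sequence $|X_k-\E_kX_k|/c$ is negligible. Now
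\[
R_{k+1}\le R_k-c(1-c/2)(R_k-1/R_k)+|X_k-\E_kX_k|+c\big(\sqrt2\,m+\|E_k\|\big).
\]
Summing, and using $\sqrt2\,m<0.57$ from (\ref{m}), we obtain
\[
\frac{R_k-1}{c}+(1-c/2)\sum_{j<k}(R_j-1/R_j)\le0.57k+o(k+n).
\]
This gives the first bound in (\ref{h}). If $j\ge5/c$ and $h_j=0$, then $R_{j+1}\ge1.39$, so $R_{j+1}-1/R_{j+1}\ge0.67$. Since $5/c=o(n)$, at most $0.86k+o(k+n)$ indices $j<k$ have $h_j=0$.
\end{proof}

\begin{lemma}\label{l:normal}
W.h.p., $\ln v_k\ge5k/n-2$ for all $k\le\tau$.
\end{lemma}
\begin{proof}
Put $\pi_k=p_{k,y}/\sqrt{v_k}$, $\pi_k'=(1-c_c)\pi_k+c_ch_kA_k$ and $B_k=v_{k+1}/v_k$. By (\ref{p}) and (\ref{cov}),
\[
B_k\ge1-\bar c+\gamma\pi_k'^2,\qquad \pi_{k+1}=\pi_k'/\sqrt{B_k}.
\]
Let $\Lambda=30/m$, and let $\cl(\pi)$ be the projection of $\Lambda\pi$ onto $[-1,1]$. We claim that
\begin{equation}\label{pot}
\ln B_k+\cl(\pi_{k+1})-\cl(\pi_k)\ge c_c\big(\Lambda h_k\min(A_k,1)-1\big)-3\bar c.
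\end{equation}
The map $u\mapsto\cl(\pi e^u)$ is $1$-Lipschitz and $\ln B_k\ge-2\bar c$. Hence
\[
\ln B_k+\cl(\pi_{k+1})-\cl(\pi_k')\ge\ln B_k-\tfrac12|\ln B_k|\ge\tfrac12\ln B_k-2\bar c .
\]
Also $\cl((1-c_c)\pi_k)\ge\cl(\pi_k)-c_c$. To prove (\ref{pot}), it remains to check that
\begin{equation}\label{pot2}
\tfrac12\ln B_k+\cl(\pi_k')-\cl(\pi_k'-c_ch_kA_k)\ge\Lambda c_ch_k\min(A_k,1)-\bar c .
\end{equation}
There are three cases.
\begin{enumerate}
\item If $h_kA_k\le0$, then (\ref{pot2}) holds because $\cl$ is $\Lambda$-Lipschitz.
\item If $h_kA_k>0$ and $|\pi_k'|\le1/(2\Lambda)$, it holds because $\cl$ is nondecreasing and has slope $\Lambda$ on $[\pi_k'-c_c,\pi_k']$.
\item If $h_kA_k>0$ and $|\pi_k'|>1/(2\Lambda)$, the difference of the two $\cl$ terms is nonnegative. Furthermore $\frac12\ln B_k\ge\frac12\ln(1-\bar c+\gamma/(4\Lambda^2))\ge\Lambda c_c$, since $\gamma/c_c\to\infty$ by (\ref{rates}).
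\end{enumerate}
Now sum (\ref{pot}) and use $h_j\min(A_j,1)\ge mh_j-|A_j-m|$. Lemmas~\ref{l:bias} and~\ref{l:switch} give
\[
\ln v_k\ge-1+c_c\big(2k-o(k+n)\big)-3\bar ck .
\]
The result follows from (\ref{rates}).
\end{proof}

\begin{lemma}\label{l:residual}
For $k<\tau$, we have $\E_kW_{k+1}\le(1+3/n)W_k$ and $\E_k\|b_{k+1}-b_k\|\le3\Theta_k/\sqrt n$.
\end{lemma}
\begin{proof}
Let $\Gamma=\sum_i\omega_i\xi^{i:\lambda}\eta^{i:\lambda}$, $P=p_{k+1,y}$, and
\[
\tilde p'=p_{k+1,z}-b_kP=(1-c_c)\tilde p_k+c_ch_k\sqrt{w_k}\,\bar\eta_k.
\]
From (\ref{cov}) and the minimum property of $w_{k+1}$,
\begin{align}
b_{k+1}-b_k&=\big(\gamma P\tilde p'+c_\mu\sqrt{v_kw_k}\,\Gamma\big)/v_{k+1},\label{db}\\
w_{k+1}&\le w_k+\gamma\|\tilde p'\|^2+c_\mu w_kZ_k^2.\nonumber
\end{align}
Consequently,
\[
\tilde p_{k+1}=\tilde p'-(b_{k+1}-b_k)P=\Big(1-\frac{\gamma P^2}{v_{k+1}}\Big)\tilde p'-\frac{c_\mu P\sqrt{v_kw_k}}{v_{k+1}}\,\Gamma.
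\]
We have $\gamma P^2\le v_{k+1}$ and $v_k\le2v_{k+1}$. So both $\|\tilde p'\|$ and $\|\tilde p_{k+1}\|$ are at most
\[
(1-c_c)\|\tilde p_k\|+c_c\sqrt{w_k}\,U,\qquad\text{where}\quad U=\|\bar\eta_k\|+\frac{c_\mu}{c_c}\sqrt{\frac2\gamma}\,\|\Gamma\|.
\]
By convexity, their squares are at most $(1-c_c)\|\tilde p_k\|^2+c_cw_kU^2$. Since $(\gamma+\gamma/c_c)(1-c_c)\le\gamma/c_c$, this yields
\[
W_{k+1}\le W_k+w_k\big(c_\mu Z_k^2+\gamma(1+c_c)U^2\big).
\]
For Gaussian draws ranked by $\psi_k(s_k+\xi^i)$, the ranking is independent of the $\eta^i$, and their weighted mean has second moment $1/\mu_w$. Irregular iterations add at most $L\lambda^4/n$ to $\E_k\|\bar\eta_k\|^2$. The second term of $U$ has $L^2$ norm at most $L\lambda^3/\sqrt n$, by (\ref{rates}) and (\ref{moments}). Hence $\E_kU^2\le2/\mu_w$. The first claim follows because $\gamma/\mu_w\sim1/n$ and $c_\mu\E_kZ_k^2=o(1/n)$.

The same estimates give $\E_k\|\tilde p'\|^2\le(c_c/\gamma)W_k$. By (\ref{db}),
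\[
\E_k\|b_{k+1}-b_k\|\le\sqrt{2\gamma/v_k}\;\E_k\|\tilde p'\|+2c_\mu\theta_k\E_k\|\Gamma\|\le\big(\sqrt{2c_c}+L\lambda^2c_\mu\big)\Theta_k\le3\Theta_k/\sqrt n.\qedhere
\]
\end{proof}

\subsection{The ES step size and the main result}

\begin{lemma}\label{l:csa}
Under the rule (\ref{csa}), w.h.p.\ $\ln\sigma_k^{\es}\ge\frac12m^2c_\sigma k-L\ln^2n$ for all $k\le\tau$.
\end{lemma}
\begin{proof}
Let $k_1=\lceil6n\ln n\rceil$, so that $c_\sigma k_1\le L\ln^2n$. For $k\le k_1$ the claim follows from $\ln\sigma_k^{\es}\ge-c_\sigma k$. Assume now that $\tau>k_1$.

The matrix $\Sigma_k/v_k$ is within $\theta_k^2$ of $(1,b_k)(1,b_k)^\top$ in operator norm. For positive semidefinite matrices, $\|S^{1/2}-T^{1/2}\|\le\|S-T\|^{1/2}$. Thus $\nu_k$ is within $\theta_k$ of $(1,b_k)/\|(1,b_k)\|$. By (T1) and Lemma~\ref{l:residual}, $\theta_k\le n^{-5}$ for $k_1\le k<\tau$, and $\sum_{k_1\le k<\tau}\|b_{k+1}-b_k\|$ has expectation at most $n^{-4}$. So w.h.p.\ $\|\nu_k-\nu_{k_1}\|\le1/n$ for $k_1\le k<\tau$.

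Condition on the past at time $k_1$. Let $\hat q_k$, for $k\ge k_1$, obey (\ref{qdec}) with $\nu_{k_1}$ in place of $\nu_k$ and with $E_k=0$. Start it from an independent vector with law $\mathcal N(\sqrt2\,m\nu_{k_1},I/n)$. This sequence is stationary, and $\E\big|\|\hat q_k\|-\sqrt{1+2m^2}\big|\to0$ as $n\to\infty$. The maximal ergodic inequality states that a stationary sequence $X_j\ge0$ satisfies $\Pr(\sup_l l^{-1}\sum_{j=1}^lX_j>\varepsilon)\le\E X_1/\varepsilon$. Since $\sqrt{1+2m^2}-1>0.9m^2$, it shows that w.h.p.
\[
\sum_{j=k_1+1}^k(\|\hat q_j\|-1)\ge0.8\,m^2(k-k_1)\qquad\text{for all } k>k_1.
\]
Subtract the two recursions, and note that $\|q_{k_1}\|\le L\ln^2n$ w.h.p.\ by (\ref{h}). We obtain w.h.p., for $k_1<k\le\tau$,
\[
\sum_{j=k_1}^k\|q_j-\hat q_j\|\le\frac{\|q_{k_1}-\hat q_{k_1}\|}{c_\sigma}+\sum_{j=k_1}^{k-1}\Big(\|E_j\|+\frac1n\Big)\le\frac{L\ln^2n}{c_\sigma}+o(k+n).
\]
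Inserting both bounds in (\ref{csa}), and using $\chi\le1$ and $d_\sigma\to1$, proves the claim.
\end{proof}

\begin{theorem}\label{th:main}
Fix $K>1$ and $\bar\delta\ge1$. Apply either version of the algorithm of Section~\ref{sec:alg} to problem (\ref{ex}), with $\sigma_k^{\es}$ given by (\ref{csa}) or equal to $1$. With probability tending to one as $n\to\infty$, uniformly in $0<t\le n^{-3}$ and $\|x_0\|_\infty\le1$, the following statements hold.
\begin{itemize}
\item[(i)] Restoration is never entered, the sequence $\{x_k\}$ is bounded, and $g\ge1/2$ at every point ever evaluated. Every limit point of $\{x_k\}$ is infeasible and is not Clarke stationary for $g$.
\item[(ii)] There is a unit vector $u$ such that $\Sigma_k/\tr\Sigma_k\to uu^\top$. Every limit point of $\{a_k/\|a_k\|\}$, and hence every refining direction, equals $u$ or $-u$.
\item[(iii)] Under the rule (\ref{csa}), $\sigma_k^{\es}\to\infty$.
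\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:residual}, the sequence $(1+3/n)^{-k}W_k$, stopped at $\tau$, is a nonnegative supermartingale with initial value $n-1$. So w.h.p.\ $W_k\le n^{3/2}e^{3k/n}$ for all $k\le\tau$. With Lemma~\ref{l:normal}, this gives $\Theta_k\le e\,n^{3/4}e^{-k/n}$ and $v_k\ge e^{-2}$ for all $k\le\tau$. Lemma~\ref{l:residual} and (T1) also give
\[
\E\sum_{k<\tau}\|b_{k+1}-b_k\|\le6n^{3/2}.
\]
Thus w.h.p.\ (T1) and (T2) hold for all finite $k\le\tau$. The same is true of (T3), by Lemma~\ref{l:csa}, and of (T4), by (\ref{acc}). Hence $\tau=\infty$ w.h.p., and Lemma~\ref{l:csa} proves (iii).

For (i), let $\tilde z_k=z_k-b_ky_k$. Then
\[
\tilde z_{k+1}-\tilde z_k=\one\{\text{success}\}\,\alpha_k\theta_k\bar\eta_k-(b_{k+1}-b_k)y_{k+1}.
\]
For $k<\tau$, Lemma~\ref{l:anti} and (\ref{mono}) give
\[
\E_k\big[\alpha_k\theta_kZ_k\one\{\psi_k(s_k+A_k)<\psi_k(s_k)\}\big]\le4\lambda^3\alpha_k\theta_k\psi_k(s_k)=4\lambda^3\theta_kY_k\le8K\lambda^3\theta_k .
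\]
Also $\sum_{k<\tau}\theta_k\le2n^2$. By Markov's inequality, (\ref{succ}), (\ref{mono}) and (T2), w.h.p.
\[
\sum_{k\ge0}\|\tilde z_{k+1}-\tilde z_k\|\le\lambda^4n^2.
\]
Since $y_k$ and $b_k$ are bounded, so is $x_k$. Moreover,
\[
\phi(x_k)-Y_k=1-t(\tilde z_k)_1\ge1-n^{-3}(1+\lambda^4n^2)\ge1/2.
\]
By (\ref{diff}), the value of $\phi$ at an offspring or at the trial point is
\[
\phi(x_k)-Y_k+\alpha_k\big[\psi_k(s_k+\xi)-t\theta_k\eta_1\big].
\]
The bracket is positive because no accident occurs. So $\phi\ge1/2$ at all evaluated points, and the process analyzed is the algorithm itself. No infeasible point is stationary for $g$, which proves (i).

For (ii), on $\{\tau=\infty\}$ the sequence $b_k$ has a limit $b_\infty$ and $\theta_k\to0$. Thus $\Sigma_k/\tr\Sigma_k\to uu^\top$ with $u=(1,b_\infty)/\|(1,b_\infty)\|$. By Lemma~\ref{l:anti}, the event $|A_k|\le\sqrt{\theta_k}\,Z_k$ has conditional probability at most $2\lambda^3\sqrt{\theta_k}$. By (T1) and the Borel--Cantelli lemma, it almost surely occurs for only finitely many $k<\tau$. Hence $\theta_k\|\bar\eta_k\|/|A_k|\to0$. The claim follows from $a_k=\sqrt{v_k}\,[A_k(1,b_k)+\theta_k(0,\bar\eta_k)]$.
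\end{proof}

The density hypothesis therefore cannot be removed from the feasibility result \cite[Theorem 4.3]{D}. We now turn to the optimality result \cite[Theorem 4.5]{D}. Here the objective and the constraint are linear, and the kink is created by the penalty:
\begin{equation}\label{lp}
\min\ y-tz_1\qquad\text{s.t.}\qquad -y\le0 .
\end{equation}
The origin is feasible and is not stationary, since $\mathbf e_2$ is a feasible descent direction.

\begin{theorem}\label{th:lp}
Fix $\bar\delta>2$. Apply either version of the algorithm to (\ref{lp}) from $x_0=0$. With probability tending to one as $n\to\infty$, uniformly in $0<t\le n^{-3}$, every iteration is unsuccessful. The same holds for the objective $\max\{y-tz_1,-n\}$, which is convex and bounded below.
\end{theorem}
\begin{proof}
Here $M=\phi-1$ with $K=\bar\delta-1>1$. While $x_k=0$ we have $g(x_k)=0$, so no trial point improves feasibility. Up to its first success, the run thus coincides with the process of Section~\ref{sec:ex} with acceptance threshold $\rho(\sigma_k)$. On $\{\tau=\infty\}$ there is no first success, because (\ref{succ}) is impossible when $s_k=0$.

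For the last claim, let $U_k=\tr\Sigma_k+(\gamma/c_c)\|p_k\|^2$. From $\|p_{k+1}\|^2\le(1-c_c)\|p_k\|^2+c_c\|a_k\|^2$ we get $U_{k+1}\le U_k+3\gamma\sum_i\|d_k^i\|^2$. Hence $\E U_k\le n(1+6\lambda\gamma)^k$. In both versions, it follows that
\[
\E\sum_{k\ge0}\sum_{i=1}^\lambda\|0.9^kd_k^i/r_k\|^2\le L\lambda n.
\]
So w.h.p.\ all evaluated points have norm at most $n/2$, where the two objectives agree.
\end{proof}

The choice $\bar\delta=\max\{10,g(x_0)\}$ made in \cite{D} gives $\bar\delta=10$ here and is covered. Since no success occurs, Theorem~\ref{th:lp} holds for every rule of increasing the step size after a success.

\section{Comparison with two variants}\label{sec:var}

Theorem~\ref{th:main} includes the case $\sigma_k^{\es}\equiv1$. In that case, switching off the covariance update restores convergence. The proof is the classical argument for random search; see \cite{SW}, and \cite{GH} for a recent result of this kind.

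\begin{theorem}\label{th:fixed}
Let $n\ge2$. Apply either version of the algorithm to (\ref{ex}), with $\Sigma_k\equiv I$ and $\sigma_k^{\es}\equiv1$. Then $g(x_k)\to0$ almost surely.
\end{theorem}
\begin{proof}
The sequence $g(x_k)$ is nonincreasing. Fix $\varepsilon>0$ and consider the event that $g(x_k)\ge\varepsilon$ for all $k$. Let $\bar\sigma\le\min(t,\varepsilon)$ be an integer power of $0.9$. At each iteration, with a fixed positive probability, all directions lie within $t/(4K)$ of $\mathbf e_2$. The trial step then reduces $\phi$ by at least $t\sigma_k/2$, and it is successful if $\sigma_k\le\bar\sigma$.

So there are almost surely infinitely many successes, and each resets the step size to $1$. Only finitely many of them have $\sigma_k\ge\bar\sigma$, because $g\ge0$. Hence $\sigma_k=\bar\sigma$ infinitely often. By the conditional Borel--Cantelli lemma, infinitely many of these iterations are successful. This contradiction shows that the event has probability zero.
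\end{proof}

The second variant adapts the covariance matrix but keeps rejected steps out of the path, as is done in the elitist CMA-ES of \cite{ISH}. This reduces the probability in Theorem~\ref{th:lp} from nearly one to zero.

\begin{theorem}\label{th:accepted}
Fix $\bar\delta>2$ and let $n$ be large enough. Apply the plain version to (\ref{lp}) from $x_0=0$, but set $h_k=0$ at unsuccessful iterations. Then almost surely some iteration is successful.
\end{theorem}
\begin{proof}
Before the first success, $p_k=0$ and $\Sigma_{k+1}$ is a constant multiple of $\Sigma_k+c\sum_i\omega_id_k^{i:\lambda}(d_k^{i:\lambda})^\top$, where $c\sim c_\mu$. Let this recursion run forever at $x=0$. Write $M=\max(l,l')$, where $l$ and $l'$ are linearly independent linear forms. Let $o_k,o_k'$ be their standard deviations under $\mathcal N(0,\Sigma_k)$, and let $\varrho_k$ be their correlation. For a direction $d$, put
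\[
\xi=l(d)/o_k,\qquad \xi'=l'(d)/o_k'=\varrho_k\xi+\sqrt{1-\varrho_k^2}\;\zeta,
\]
so that $\xi$ and $\zeta$ are independent standard normal variables. Let $S,S',S''$ be the weighted means of $\xi^2,\xi'^2,\zeta^2$ over the selected directions.

Set $V_k=-\ln(1-\varrho_k^2)\ge0$. This is the logarithm of $o_k^2o_k'^2$ divided by the determinant of the covariance matrix of $(l,l')$. Since $\det(I+T)\ge1+\tr T$ for positive semidefinite $T$,
\begin{align*}
V_{k+1}-V_k&\le\ln(1+cS)+\ln(1+cS')-\ln\big(1+c(S+S'')\big)\\
&\le c(S'-S'')+\tfrac12c^2(S+S'')^2 .
\end{align*}
The last term has expectation $O(c^2\lambda^2)=o(c)$.

Fix $n$ and let $\varrho_k\to-1$. The ratio of $M(d)$ to $H(\xi)=\max(o_k\xi,-o_k'\xi)$ tends to $1$ in probability, and $\ln H(\xi)$ has a bounded density. Both facts hold uniformly in $o_k,o_k'$. So the rankings by $M$ and by $H$ agree with probability tending to one, uniformly.

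For the ranking by $H$, we have $\E S''=1$. Its sublevel set $I_u$ is an interval that contains $0$ and is contained in $[-Q(2u),Q(2u)]$. Hence $\E[\xi^2\mid\xi\in I_u]\le Q(2u)^2/3$, and Lemma~\ref{l:lln} gives $\E S\le1/3+o(1)$ as $n\to\infty$. Also $\E|S'-S|\to0$ as $\varrho_k\to-1$. For each large $n$ there is therefore an $\varepsilon>0$ such that
\[
\E_kV_{k+1}\le V_k-c/2\qquad\text{whenever }\varrho_k<-1+\varepsilon.
\]
Since $V_k\ge0$, almost surely $\varrho_k\ge-1+\varepsilon$ infinitely often.

At each such iteration, with probability bounded away from zero, all $\lambda$ directions satisfy $\xi\le-1$ and $\xi'\le-1$. This almost surely happens at some $k$. Then, with $\sigma_k=0.9^k$,
\[
M(\sigma_ka_k)\le-\sigma_k\min(o_k,o_k')\le-\sigma_k(1-\bar c)^{k/2}<-\rho(\sigma_k).
\]
So a success occurs no later than iteration $k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that, in large dimension, the density hypothesis of \cite{D} cannot be removed for the two versions of CMA-ES described in Section~\ref{sec:alg}. On a convex problem with two affine pieces and a shallow ridge, the sufficient decrease test holds the iterate at the kink, and the evolution path learns a direction that keeps being rejected. Resetting the step size to one or to the CMA-ES value does not help, and restoration plays no part.

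Our results are asymptotic. The proof uses $\mu_w\to\infty$, and $\mu_w$ grows only logarithmically with $n$, so it gives no practical threshold for the dimension. Negative recombination weights and separate clipping of the directions are not covered. Finally, Theorem~\ref{th:accepted} shows only that keeping rejected steps out of the path removes the obstruction of Theorem~\ref{th:lp}. We have not proved that this variant converges globally.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{l:lln}}

Set $\omega_i=0$ for $i>\mu$, and let $J(u)=2\max\{\ln(1/(2u)),0\}$. The step function $u\mapsto\lambda\omega_{\lceil\lambda u\rceil}$ converges pointwise to $J$ on $(0,1)$ and is bounded by a constant times $\ln(1/u)$. It therefore converges in $L^2(0,1)$. In particular, $\lambda/\mu_w\to\int_0^1J^2=4$.

Let $F$ be the distribution function of $H(\xi)$. The variables $U^i=F(H(\xi^i))$ are independent and uniform on $(0,1)$. Let $N_i$ be the rank of $U^i$. We claim that
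\[
\E\,\frac1\lambda\sum_{i=1}^\lambda\big(\lambda\omega_{N_i}-J(U^i)\big)^2\longrightarrow0 .
\]
The left side does not depend on $H$. For a Lipschitz function $\tilde J$, split each difference as
\[
\big(\lambda\omega_{N_i}-\tilde J(N_i/\lambda)\big)+\big(\tilde J(N_i/\lambda)-\tilde J(U^i)\big)+\big(\tilde J(U^i)-J(U^i)\big).
\]
The first and third terms have limiting mean square $\|J-\tilde J\|_{L^2}^2$, which can be made arbitrarily small. The mean square of the second tends to zero by the Glivenko--Cantelli theorem. This proves the claim.

By the Cauchy--Schwarz inequality, $\sum_i\omega_i(\xi^{i:\lambda})^j$ differs from $\lambda^{-1}\sum_iJ(U^i)(\xi^i)^j$ by $o(1)$ in $L^1$. The latter is an average of independent terms and has variance $O(1/\lambda)$. Since $J(u)=\int_0^{1/2}(2/u')\one\{u\le u'\}\,du'$, its mean is $2\int_0^{1/2}\E[(\xi)^j\mid\xi\in I_u]\,du$. \qed

\subsection{Proof of Lemma~\ref{l:slow}}

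Let $\Pi$ be either the identity or the projection onto the first coordinate. Put
\[
u_k=\tr(\Pi\Sigma_k\Pi),\qquad T_k=\sum_i\|\Pi d_k^i\|^2/u_k,\qquad P_k=\|\Pi p_{k+1}\|^2/u_k,\qquad P_{-1}=0 .
\]
By (\ref{cov}),
\[
1-\bar c\le u_{k+1}/u_k\le1+\gamma P_k+c_\mu T_k.
\]
By (\ref{p}) and convexity,
\[
P_k\le\frac{1-c_c}{1-\bar c}P_{k-1}+c_cT_k\le(1-c_c/2)P_{k-1}+c_cT_k.
\]
Hence $\sum_{j<k}P_j\le2\sum_{j<k}T_j$, and
\[
\sum_{j<k}|\ln(u_{j+1}/u_j)|\le\sum_{j<k}(2\bar c+3\gamma T_j).
\]
By (\ref{moments}), $\E_jT_j^2\le L\lambda^4$. The terms on the right are thus negligible by Lemma~\ref{l:neg}, and their sum over $j<k_0$ has expectation at most $L\lambda^3/\sqrt n$. Now $\kappa_0=1$, and $\kappa_k^2$ equals $v_k$ or $nv_k/\tr\Sigma_k$. This proves both claims about $\kappa_k$.

By (\ref{q}) and (\ref{moments}), $\E\|q_k\|\le L\lambda^2k/\sqrt n\le L\lambda^2$ for $k\le k_0$. By (\ref{csa}), $|\ln(\sigma_{k+1}^{\es}/\sigma_k^{\es})|\le c_\sigma(1+2\|q_{k+1}\|)$. The sum of these terms over $k<k_0$ has expectation at most $L\lambda^3/\sqrt n$. Markov's inequality proves the claim about $\sigma_k^{\es}$. \qed

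\end{document}
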